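# HOW MANY DESIGN POINTS DOES A CONVEXITY TEST NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convexity test based on a finite design can at best learn whether some convex function matches the true values there. We ask how many points, fixed in advance in $[-2,2]^d$, ensure that every function in the unit Hölder ball of order $s$ that passes this test is uniformly within $\varepsilon$ of a convex function on the inner cube $[-1,1]^d$. For fixed $d$ and $2<s\le4$ the answer has order $\varepsilon^{-\gamma}$, where
$$\gamma=\max\Big\{\frac{d-1}{2},\ \frac{d-1}{4}+\frac{d+1}{2s}\Big\},$$
except that our bounds differ by a power of $\log(1/\varepsilon)$ when the two terms are equal. Smoothness beyond $s=4$ does not help. For $d\ge2$ a regular grid needs order $\varepsilon^{-d/2}$ points however smooth the function is. Our designs are unions of lattices on parallel hyperplanes whose spacings are in the golden ratio. They also tolerate Gaussian simulation noise, for which we bound the posterior probability of convexity under a flat prior and known covariance.

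## 1 INTRODUCTION

Suppose that a smooth function $g$ of $d$ variables is estimated by simulation at finitely many design points. We say that $g$ *passes* if some convex function agrees with it at those points. Jian, Henderson, and Hunter (2014) give a sequential Bayesian procedure for deciding whether $g$ passes, and Jian and Henderson (2020) develop it further. The first paper reports that a strictly concave function can pass on a badly chosen design, and leaves open where to put the points and how many to use. We ask how far from convex a smooth function that passes can be, and which designs make this distance smallest.

The question matters for two reasons. First, the test is run in order to justify convex methods on a continuous domain, and this distance measures how much justification it provides. Second, the resulting error is not reduced by further replications.

Earlier work falls into three groups. The first studies the power of convexity tests against noise under a given observation scheme (Juditsky and Nemirovski 2002; Abrevaya and Jiang 2005; Baraud, Huet, and Laurent 2005).

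The second discretizes the cone of convex functions. Carlier, Lachand-Robert, and Maury (2001) and Mirebeau (2016) describe its restriction to a finite set by linear inequalities. Oberman (2013) bounds the nonconvexity that survives when only finitely many directions are checked. Mérigot and Oudet (2014) bound the distance to convexity of a Lipschitz function that satisfies three-point inequalities along a family of discretized segments. None of these minimizes the number of points. Bonito et al. (2026) do optimize the points, for the different task of recovering a function known to be convex. For our problem, the best guarantee we know of is the elementary one that a grid of order $\varepsilon^{-d/2}$ points gives accuracy $\varepsilon$.

The third group is property testing, where distance is the fraction of values that must be changed. Belovs, Blais, and Bommireddi (2020) prove lower bounds for nonadaptive convexity tests on integer grids by hiding a direction of nonconvexity. One of our lower bounds uses the same idea.

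In this paper we determine the optimal exponent in every fixed dimension and for every Hölder order $s>2$, measuring distance on a cube interior to the sampling region. For $s\ge4$ the required numbers of points have the following orders.

| Design | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| Regular grid | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-d/2}$ |
| Best fixed design | $\varepsilon^{-5/8}$ | $\varepsilon^{-1}$, up to $\log^2(1/\varepsilon)$ | $\varepsilon^{-(d-1)/2}$ |

The saving comes from collinear triples. Three parallel hyperplanes with $N$ points each can carry order $N^2$ collinear triples in evenly spread directions, if the hyperplanes are suitably spaced. With equal spacing there are at most $N^{11/6}$ directions (Katz and Tao 1999), and Tao (2025) shows that the exponent approaches 2 as the spacing ratio becomes arithmetically complicated. Placing lattices on parallel slices in this way goes back to a construction of Wolff (1999). We need such triples at all scales at once, and we obtain them from nested partitions in which adjacent intervals are always in the golden ratio.

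Section 2 states the problem and Section 3 collects preliminaries. Section 4 gives the design, Section 5 gives lower bounds, and Section 6 combines them. Section 7 treats noise and sequential choice of points, and Section 8 discusses what remains open.

Throughout, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the maximum norm. Positive constants $c$ and $C$ depend only on $d$ and $s$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 PROBLEM STATEMENT, ASSUMPTIONS, AND NOTATION

Let $S=[-2,2]^d$ and $Q=[-1,1]^d$. A *design* is a finite set $X=\{x_1,\dots,x_r\}$ in the interior $S^\circ$. Let $\boldsymbol g=(g(x_1),\dots,g(x_r))$, and let $\mathbb C$ be the cone of restrictions of convex functions to $X$. Then $g$ passes on $X$, meaning $\boldsymbol g\in\mathbb C$, if and only if there are slopes $a_1,\dots,a_r\in\mathbb R^d$ with
$$g(x_j)\ge g(x_i)+a_i^T(x_j-x_i)\quad\text{for all }i,j.\tag{1}$$

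For $s>2$, write $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. Let $\mathcal G_s$ be the set of functions on $S$ whose partial derivatives of orders $0,\dots,k$ are bounded by 1, and whose partial derivatives of order $k$ are $\alpha$-Hölder with constant 1. The distance of $g$ from convexity is
$$D(g)=\inf\Big\{\sup_Q|g-g_0| : g_0\text{ is convex on }Q\Big\}.$$

A design is *$\varepsilon$-reliable* if every $g\in\mathcal G_s$ that passes on it has $D(g)\le\varepsilon$. Let $r_s(\varepsilon)$ be the smallest size of an $\varepsilon$-reliable design. If a design is not $\varepsilon$-reliable, some $g\in\mathcal G_s$ with $D(g)>\varepsilon$ has the same values on it as a convex function, possibly a nonsmooth one. No procedure using that design can then tell the two apart.

Let $H$ be the Hessian of $g$. If $2<s\le4$ and $g\in\mathcal G_s$, then for $x,x'\in S$, $0\le p\le1$ and $q=1-p$,
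$$\begin{gathered}\|H(x)\|\le C,\qquad \|H(x)-H(x')\|\le C|x-x'|^{(s-2)/2},\\ \|H(px+qx')-pH(x)-qH(x')\|\le C|x-x'|^{s-2}.\end{gathered}\tag{2}$$
The second bound holds because $(s-2)/2\le\min(1,s-2)$. The third follows from Hölder continuity when $s\le3$. When $s>3$, expand $H$ about $px+qx'$ and note that the linear terms cancel.

## 3 PRELIMINARIES

### 3.1 Gaps

The *gap* of $g$ on the collinear triple $(x,\,px+qx',\,x')$ is
$$J=g(px+qx')-pg(x)-qg(x').$$
Let $G(g)\ge0$ be the supremum of the gaps of triples in $Q$. The next lemma is a form of the theorem of Hyers and Ulam (1952); see also Mérigot and Oudet (2014, Proposition 2.3).

**Lemma 1** For continuous $g$, we have $G(g)/2\le D(g)\le d\,G(g)/2$.

*Proof.* If $g_0$ is convex, every gap of $g$ is at most $2\sup_Q|g-g_0|$. Conversely, splitting off one point at a time shows that Jensen's inequality for $d+1$ points fails by at most $d\,G(g)$. By Carathéodory's theorem, the convex envelope of $g$ on $Q$ lies between $g-d\,G(g)$ and $g$. Add $d\,G(g)/2$ to the envelope. □

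After permuting coordinates, any line can be written as $t\mapsto(a+tb,t)$, where $a,b\in\mathbb R^{d-1}$ and $|b|_\infty\le1$. We call $t$ the *height* and put $\psi(t)=g(a+tb,t)$.

The *hat* of three heights $t_0<t_1<t_2$ is the continuous function $K$ that vanishes outside $[t_0,t_2]$, is linear on $[t_0,t_1]$ and $[t_1,t_2]$, and equals $(t_1-t_0)(t_2-t_1)/(t_2-t_0)$ at $t_1$. It is 1-Lipschitz, and it is concave on $[t_0,t_2]$. Integration by parts and the mean value theorem show that the gap at these heights is
$$J=-\int K\psi''=-\tfrac12(t_1-t_0)(t_2-t_1)\,\psi''(\zeta)\tag{3}$$
for some $\zeta\in[t_0,t_2]$.

### 3.2 Golden Partitions

Let $\varphi=(1+\sqrt5)/2$ and $\ell_k=\varphi^{-3k}/100$. At level $k$ we use intervals of types $\mathsf a,\mathsf b,\mathsf c$, with lengths $\ell_k,\varphi\ell_k,\varphi^2\ell_k$. At level 0, tile $\mathbb R$ by the pattern $\cdots\mathsf{bcbc}\cdots$. Pass from each level to the next by subdividing
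$$\mathsf a\to\mathsf{bc},\qquad\mathsf b\to\mathsf{babc},\qquad\mathsf c\to\mathsf{bcbabc}.$$
The lengths match, since these three words have lengths $\varphi^3,\varphi^4,\varphi^5$ in units of $\ell_{k+1}$. Let $P_k$ be the set of endpoints, or *nodes*, at level $k$. Then $P_k\subset P_{k+1}$.

Each of the three words begins with $\mathsf b$, ends with $\mathsf c$, and has $\mathsf b$ in exactly its odd positions. Adjacent intervals are therefore in the ratio $\varphi$ at every level. So any three consecutive nodes $t_0<t_1<t_2$ of $P_k$ satisfy
$$t_1=pt_0+qt_2,\qquad\{p,q\}=\{\varphi^{-1},\varphi^{-2}\},\qquad t_2-t_0\le\varphi^3\ell_k<5\ell_k.\tag{4}$$

For $\tau\in P_k$, let $K_{k,\tau}$ be the hat of $\tau$ and its two neighbors in $P_k$. Its peak value is at least $\ell_k/2$. We need a version of the Faber–Schauder expansion with nonnegative coefficients.

**Lemma 2** Let $K$ be the hat of $\tau_0<\tau_1<\tau_2$ in $[-1,1]$, and let $m\ge0$. Then
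$$K=\sum_{k=0}^m\sum_{\tau\in P_k}\alpha_{k,\tau}K_{k,\tau}+R,$$
where $\alpha_{k,\tau}\ge0$, $\sum_\tau\alpha_{k,\tau}\le C$ for each $k$, $R\ge0$, and $\int R\le C\ell_m^2$. Every term vanishes outside $I=[\tau_0,\tau_2]$.

*Proof.* Define $L_k$ to equal $K$ at each node of $P_k$ whose two neighbors lie in $I$, to vanish at the other nodes, and to be linear between nodes. Then $L_k$ vanishes on every level-$k$ interval not contained in $I$. On the remaining intervals $K$ is concave, so $0\le L_k\le K$ everywhere.

Suppose that $\tau\in P_{k+1}$ and $L_k(\tau)>0$. Every closed level-$k$ interval containing $\tau$ lies in $I$, and hence so do the neighbors of $\tau$ in $P_{k+1}$. Thus $L_{k+1}(\tau)=K(\tau)\ge L_k(\tau)$. Both functions are linear between nodes of $P_{k+1}$, so $L_{k+1}\ge L_k$ everywhere.

Since $K$ is 1-Lipschitz and vanishes outside $I$, it differs from $L_k$ by at most $\varphi^2\ell_k$ at nodes of $P_k$. It therefore differs from $L_k$ by at most $2\varphi^2\ell_k$ everywhere. Moreover, $K=L_k$ at all points farther than $2\varphi^2\ell_k$ from $\{\tau_0,\tau_1,\tau_2\}$. Hence $R=K-L_m$ has the stated properties.

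Finally, $0\le L_{k+1}-L_k\le K-L_k$. So $L_{k+1}-L_k$ is nonzero at no more than $C$ nodes of $P_{k+1}$, and its values there are at most $C\ell_{k+1}$. It is thus a nonnegative combination of the $K_{k+1,\tau}$ with total weight at most $C$. The same holds for $L_0$ at level 0, because $\ell_0$ is a constant. Summing these expansions gives $L_m$. □

The golden ratio enters through the following standard fact.

**Lemma 3** Let $p$ and $q$ be as in (4), let $0<\delta\le w$, and put $h=\sqrt{w\delta}$. Every closed axis-parallel rectangle of width $w$ and height $26\delta$ contains a point of the lattice
$$\mathcal L=\Big\{\Big(hj,\ \frac{h(jp-i)}{pq}\Big):i,j\in\mathbb Z\Big\}.$$

*Proof.* Put $M=\sqrt{w/\delta}\ge1$ and choose a Fibonacci number $N\in(M/2,M]$. The continued fraction of $\varphi$ gives an integer $N'$ coprime to $N$ with $|p-N'/N|<1/N^2$.

The width $w=hM$ allows $N$ consecutive values of $j$. For these, the numbers $jp$ modulo 1 lie within $1/N$ of $N$ equally spaced points, one near each. So the numbers $jp-i$ meet every closed interval of length $3/N<6/M$. Finally, $6h/(pqM)=6\varphi^3\delta<26\delta$. □

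## 4 THE DESIGN

In this section $2<s\le4$. At level $k$, the design approximates each line by design triples of length about $\ell_k$. It matches the position of the line to within order $w_k$, and the displacement between the two end points to within order $\delta_k$. Smoothness allows $w_k$ to be much larger than $\delta_k$.

### 4.1 Main Algorithm

---
**Algorithm 1** The golden design.

**Require:** A finite set of levels $k$, with tolerances $0<\delta_k\le\ell_k^{s/2}$.

1. For each level, set $w_k=\delta_k\ell_k^{-(s-2)/2}$ and $h_k=\sqrt{w_k\delta_k}$.
2. For each level, each choice of coordinate as the height, and each three consecutive nodes $t_0<t_1<t_2$ of $P_k$, with $p,q$ as in (4), add to $X$ the points of $S^\circ$ in
$$\tfrac{h_k}{p}\mathbb Z^{d-1}\times\{t_0\},\qquad h_k\mathbb Z^{d-1}\times\{t_1\},\qquad\tfrac{h_k}{q}\mathbb Z^{d-1}\times\{t_2\}.$$
3. **return** $X$.
---

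Note that $\delta_k\le w_k\le\ell_k$. Level $k$ uses at most $C/\ell_k$ hyperplanes with at most $Ch_k^{-(d-1)}$ points each. Therefore
$$|X|\le C\sum_k\ell_k^{\beta}\,\delta_k^{-(d-1)},\qquad\text{where }\ \beta=\frac{(s-2)(d-1)}{4}-1.\tag{5}$$

In Step 2, the segment joining any point of the first lattice to any point of the third passes through a point of the second. We call these collinear triples *design triples*. Let $V(g)$ be the largest gap of $g$ on a design triple, or 0 if all these gaps are negative. If $g$ passes, then $V(g)=0$.

### 4.2 Validity

The first lemma transfers information from design triples to arbitrary lines.

**Lemma 4** Let $g\in\mathcal G_s$, and let $k$ be a level of the design. Take a line $(a+tb,t)$ with $|b|_\infty\le1$. Suppose that its points at three consecutive heights $t_0<t_1<t_2$ of $P_k$ lie in $[-3/2,3/2]^d$. Then the gap of $g$ on these points is at most $V(g)+C\delta_k^2$.

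*Proof.* If $d=1$, the points form a design triple. Let $d\ge2$ and drop the subscript $k$. For $y,e\in\mathbb R^{d-1}$ define
$$F(y,e)=g(y,t_1)-p\,g(y-qe,t_0)-q\,g(y+pe,t_2).$$
The gap in question is $F(y^*,e^*)$, where $y^*=a+t_1b$ and $e^*=(t_2-t_0)b$.

Let $\mathcal B$ be the box $|y-y^*|_\infty\le w$, $|e-e^*|_\infty\le26\delta$. On $\mathcal B$, each of the three points defining $F$ moves by at most $27\ell_0<1/2$ in each coordinate, so it stays in $S^\circ$. Also $|e|_\infty\le31\ell$, so the three points are within $C\ell$ of one another.

Suppose that $(y_\nu,e_\nu)=(hj,\,h(jp-i)/(pq))\in\mathcal L$ in some coordinate $\nu$. Then $y_\nu-qe_\nu=hi/p$ and $y_\nu+pe_\nu=h(j-i)/q$. Thus, if $(y,e)\in\mathcal B$ and all its coordinate pairs lie in $\mathcal L$, the three points form a design triple and $F(y,e)\le V(g)$.

By Lemma 3, $\mathcal L$ meets each of the four closed $w\times26\delta$ rectangles with a corner at $(y_\nu^*,e_\nu^*)$. That corner is a convex combination of the four lattice points so obtained. Taking the product of these weights over $\nu$, we write $(y^*,e^*)$ as a convex combination of points of $\mathcal B$ at which $F\le V(g)$.

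Expand $F$ about $(y^*,e^*)$ at each of these points and average. The linear terms cancel, so it remains to bound the second derivative of $F$ on $\mathcal B$. Let $H_0,H_1,H_2$ be the Hessians of $g$ in its first $d-1$ variables at the three points. The second derivative of $F$ in the direction $(\dot y,\dot e)$ is
$$\dot y^T(H_1-pH_0-qH_2)\dot y+2pq\,\dot y^T(H_0-H_2)\dot e-pq\,\dot e^T(qH_0+pH_2)\dot e.\tag{6}$$
By (2), its absolute value is at most $C(\ell^{(s-2)/2}|\dot y|+|\dot e|)^2$. Here $|\dot y|\le Cw$ and $|\dot e|\le C\delta$, so the bound is $C\delta^2$ by the choice of $w$. □

**Lemma 5** If $g\in\mathcal G_s$ and $k$ is a level of the design, then the eigenvalues of $H$ on $Q$ are at least $-C(\ell_k^{s-2}+\ell_k^{-2}V(g))$.

*Proof.* Take any line through a point of $Q$, parametrized as in Section 3.1, and let $t$ be the height of that point. On each side of $t$ there are three consecutive nodes of $P_k$ within distance $7\ell_k$. Lemma 4 and (3) give heights $\zeta_-\le t\le\zeta_+$ in this range with
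$$\psi''(\zeta_\pm)\ge-2\ell_k^{-2}\big(V(g)+C\delta_k^2\big).$$
By the last bound in (2), $\psi''(t)\ge\min_\pm\psi''(\zeta_\pm)-C\ell_k^{s-2}$. Now use $\delta_k^2\le\ell_k^s$, $\psi''=(b,1)^TH\,(b,1)$, and $|(b,1)|\ge1$. □

**Theorem 6** Let $2<s\le4$, and run Algorithm 1 with levels $0,\dots,m$. Then every $g\in\mathcal G_s$ satisfies
$$D(g)\le C\Big\{\sum_{k=0}^m\delta_k^2+\ell_m^s+(m+1)V(g)\Big\}.$$

*Proof.* Take any triple of distinct collinear points in $Q$, and expand its hat $K$ by Lemma 2. By (3), its gap is
$$-\int K\psi''=\sum_{k,\tau}\alpha_{k,\tau}\Big(-\int K_{k,\tau}\psi''\Big)-\int R\psi''.$$
Every term is supported on the segment spanned by the triple, which lies in $Q$. By Lemma 4, the terms of level $k$ sum to at most $C(V(g)+\delta_k^2)$. By Lemma 5, the last term is at most $C(\ell_m^s+V(g))$. Lemma 1 completes the proof. □

## 5 LOWER BOUNDS

Define $B_g(x,x')=g(x')-g(x)-\nabla g(x)^T(x'-x)$. Writing $\dot x=x'-x$, we have
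$$B_g(x,x')=\int_0^1(1-\theta)\,\dot x^TH(x+\theta\dot x)\,\dot x\,d\theta.\tag{7}$$
By (1), $g$ passes if $B_g\ge0$ on $X\times X$. The functions below lie in $\mathcal G_s$ after division by a constant, which does not affect whether they pass.

The first construction confines the nonconvexity to a long thin tube that misses the design.

**Proposition 7** Let $d\ge2$, $s>2$, and $0<\eta\le1$. If $|X|\le c\,\eta^{-(d-1)/2}$, then some quartic polynomial $g\in\mathcal G_s$ passes on $X$ and has $D(g)\ge c\eta$.

*Proof.* Write $x=(y,t)$. By comparing volumes, there is $y_0\in[-1,1]^{d-1}$ such that $|y-y_0|\ge14\sqrt\eta$ at every design point. Put $v=y-y_0$ and
$$g(y,t)=|v|^2(1+t^2/32)-\eta t^2.$$
The gap on the axis $v=0$ at heights $-1,0,1$ is $\eta$, so $D(g)\ge\eta/2$.

On $S$, the second derivative in the direction $(\dot v,\dot t)$ is at least
$$2|\dot v|^2-\tfrac12|v||\dot v||\dot t|+\tfrac1{16}|v|^2\dot t^2-2\eta\dot t^2\ \ge\ \big(\tfrac1{32}|v|^2-2\eta\big)\dot t^2.$$
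We also have
$$\int_0^1(1-\theta)|v+\theta\dot v|^2\,d\theta=\tfrac16|v|^2+\tfrac1{12}|\dot v+2v|^2.$$
So (7) gives $B_g(x,x')\ge(|v|^2/192-\eta)\,\dot t^2$, where $v$ is evaluated at $x$. This is nonnegative whenever $x\in X$. □

The second construction confines the nonconvexity to a small ball, in a direction that no pair of design points in the ball approximates. For a unit vector $u$ and $0<\eta\le1$, let
$$\chi_{u,\eta}(x)=|x|^2-(1+\eta)(u^Tx)^2.$$
For this quadratic, $B(x,x')=\chi_{u,\eta}(\dot x)\ge-\eta|\dot x|^2$. Moreover, $\chi_{u,\eta}(\dot x)\ge0$ if the angle $\vartheta$ between $\dot x$ and $u$ has $\sin^2\vartheta\ge\eta$.

For fixed $\dot x\ne0$ and uniformly random $u$, this angle condition fails with probability at most $C\eta^{(d-1)/2}$. A union bound shows that for any set of $N$ points,
$$N\le c\,\eta^{-(d-1)/4}\quad\Longrightarrow\quad\text{some }u\text{ has }\chi_{u,\eta}(x'-x)\ge0\text{ for all pairs }x,x'.\tag{8}$$

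**Proposition 8** Let $d\ge1$ and $2<s\le4$, and let $\rho>0$ be sufficiently small. If $|X|\le c\,\rho^{-d-(s-2)(d-1)/4}$, then some $g\in\mathcal G_s$ passes on $X$, has $D(g)\ge c\rho^s$, and has a Hessian eigenvalue at most $-c\rho^{s-2}$ at a point of $Q$. When $s=4$, $g$ is a quartic polynomial.

*Proof.* Put $\eta=2\rho^{s-2}$. For $z\in[-1/2,1/2]^d$ and a unit vector $u$, consider
$$g(x)=|x-z|^s+\chi_{u,\eta}(x-z).$$
Its Hölder norm of order $s$ is at most $C$, by homogeneity of $|x|^s$. Along the line $z+tu$ it equals $|t|^s-\eta t^2$. So its gap at $t=-\rho,0,\rho$ is $\rho^s$, and $u^TH(z)u=-2\eta$.

The eigenvalues of the Hessian of $|x|^s$ are at least $s|x|^{s-2}$. By homogeneity and compactness,
$$\int_0^1(1-\theta)\,|x+\theta(x'-x)|^{s-2}\,d\theta\ge c\max(|x|,|x'|)^{s-2}.$$
Thus (7) gives
$$B_g(x,x')\ge c\max(|x-z|,|x'-z|)^{s-2}|\dot x|^2+\chi_{u,\eta}(\dot x).$$
For a suitable constant $A$, this is nonnegative unless both points lie within $A\rho$ of $z$.

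Averaging over $z$ gives a center for which this ball contains at most $C|X|\rho^d$ design points. By the hypothesis on $|X|$, (8) applies to these points and supplies the direction $u$. □

Regular grids do worse than either of these bounds.

**Proposition 9** Let $d\ge2$, $s>2$, $0<h\le1/4$, and $X=h\mathbb Z^d\cap S^\circ$. The supremum of $D(g)$ over all $g\in\mathcal G_s$ that pass on $X$ has order $h^2$. This order is attained by a quadratic.

*Proof.* Let $u$ be proportional to $(1,h/8,0,\dots,0)$, and let $\dot x\ne0$ be a difference of grid points. If $\dot x$ is parallel to the first axis, its angle with $u$ has $\sin\vartheta\ge ch$. Otherwise $|\dot x_i|\ge h$ for some $i\ge2$, while $|\dot x_1h/8|\le h/2$. Then $\dot x$ is at distance at least $ch$ from the line $\mathbb Ru$, and again $\sin\vartheta\ge ch$. So $\chi_{u,\eta}$ passes with $\eta=ch^2$, and its gap on $(-u,0,u)$ is $\eta$.

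Conversely, let $g$ pass, and let $g_0$ be the maximum of the affine functions in (1). It is convex and equals $g$ on $X$. On $Q$ it lies below the multilinear interpolant of $g$, and hence below $g+Ch^2$. For $x\in Q$, apply (1) at the nearest grid point $x_i$ and its $2d$ neighbors. This gives $|a_i-\nabla g(x_i)|\le Ch$, and so $g_0(x)\ge g(x)-Ch^2$. □

## 6 THE NUMBER OF DESIGN POINTS

**Theorem 10** Fix $d\ge1$ and $s>2$. Put $\bar s=\min(s,4)$ and
$$\gamma=\max\Big\{\frac{d-1}{2},\ \frac{d-1}{4}+\frac{d+1}{2\bar s}\Big\}.$$
For all sufficiently small $\varepsilon$, the following hold.

1. If $(\bar s-2)(d-1)\ne4$, then $r_s(\varepsilon)\asymp\varepsilon^{-\gamma}$.
2. If $(\bar s-2)(d-1)=4$, then $c\,\varepsilon^{-\gamma}\le r_s(\varepsilon)\le C\varepsilon^{-\gamma}\log^{(d+1)/2}(1/\varepsilon)$.

The upper bounds are attained by a design from Algorithm 1 for which
$$D(g)\le\varepsilon/2+C\log(1/\varepsilon)\,V(g)\quad\text{for all }g\in\mathcal G_s.\tag{9}$$

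*Proof.* First let $s\le4$. The lower bounds follow from Propositions 7 and 8, with $\eta$ and $\rho^s$ equal to large multiples of $\varepsilon$, since
$$\frac1s\Big\{d+\frac{(s-2)(d-1)}4\Big\}=\frac{d-1}{4}+\frac{d+1}{2s}.$$

For the upper bounds, let $\eta$ be a small multiple of $\varepsilon$, and let $m$ be the largest integer with $\ell_m^s\ge\eta$. Then $\ell_m^s\asymp\eta$ and $m+1\le C\log(1/\varepsilon)$. With $\beta$ as in (5), set
$$\omega_k=\ell_k^{2\beta/(d+1)},\qquad\Omega=\sum_{k=0}^m\omega_k,\qquad\delta_k^2=\eta\,\omega_k/\Omega.$$
These tolerances are admissible, because $\delta_k^2\le\eta\le\ell_k^s$. Their squares sum to $\eta$, so Theorem 6 gives (9). In particular, the design is $\varepsilon$-reliable.

By (5), $|X|\le C\eta^{-(d-1)/2}\,\Omega^{(d+1)/2}$. If $\beta>0$, then $\Omega\le C$. If $\beta=0$, then $\Omega=m+1$. If $\beta<0$, then $\Omega^{(d+1)/2}\le C\ell_m^\beta\le C\eta^{\beta/s}$, and
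$$\frac{d-1}2-\frac\beta s=\frac{d-1}{4}+\frac{d+1}{2s}.$$
These three cases give the stated bounds.

Now let $s>4$. A constant multiple of $\mathcal G_s$ is contained in $\mathcal G_4$, so the upper bounds for $s=4$ apply. The lower bounds for $s=4$ use only quartic polynomials with bounded coefficients, so they apply too. □

Since $\gamma<d/2$, Proposition 9 shows that grids are suboptimal by a power of $\varepsilon$ whenever $d\ge2$ and $s>2$. Two variants of the problem need only one level, and have no logarithmic exception.

**Corollary 11** Fix $d\ge2$ and $s>2$, and let $\varepsilon$ be sufficiently small.

1. The smallest design on which every passing $g\in\mathcal G_s$ has all Hessian eigenvalues at least $-\varepsilon$ on $Q$ has size of order $\varepsilon^{-d/(\bar s-2)-(d-1)/4}$.
2. The smallest design on which every passing quadratic in $\mathcal G_s$ has $D(g)\le\varepsilon$ has size of order $\varepsilon^{-(d-1)/4}$.

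*Proof.* As before, we may assume that $s\le4$. For the first part, use one level, with $\ell_k^{s-2}$ of the order of a small multiple of $\varepsilon$ and with $\delta_k^2=\ell_k^s$. Lemma 5 gives the eigenvalue bound, and (5) gives $|X|\le C\ell_k^{-d-(s-2)(d-1)/4}$. Proposition 8 gives the matching lower bound.

For the second part, use level 0 with $\delta_0^2=c\varepsilon$, but take $w_0=\ell_0$. Then $|X|\le C\delta_0^{-(d-1)/2}$. The first two terms of (6) vanish for a quadratic, so Lemma 4 still holds. Since $H$ is constant, (3) shows that a passing quadratic has eigenvalues at least $-C\delta_0^2$. Adding $C\delta_0^2|x|^2$ makes it convex, so $D(g)\le\varepsilon$. The lower bound follows by applying (8) to the whole design. □

## 7 SEQUENTIAL SAMPLING

### 7.1 The Posterior Probability of Convexity

Fix $g$, and suppose that each iteration returns an independent $N(\boldsymbol g,\Gamma)$ vector. Assume that $\Gamma$ is known and positive definite, with diagonal entries at most $\sigma^2$. Common random numbers are allowed.

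In the flat-prior limit of the procedure of Jian, Henderson, and Hunter (2014), the posterior after $n$ iterations is $N(\bar{\boldsymbol y}_n,\Gamma/n)$, where $\bar{\boldsymbol y}_n$ is the sample mean. Let $p_n$ be the posterior probability of $\mathbb C$.

**Corollary 12** Under these assumptions and those of Theorem 10, the following hold.

1. On the design of Theorem 10, every $g\in\mathcal G_s$ with $D(g)>\varepsilon$ satisfies
$$E\,p_n\le\exp\Big\{-\frac{c\,n\,\varepsilon^2}{\sigma^2\log^2(1/\varepsilon)}\Big\}.$$
2. On any design with fewer than $c\,\varepsilon^{-\gamma}$ points, some $g\in\mathcal G_s$ with $D(g)>\varepsilon$ has $p_n\to1$ almost surely.

*Proof.* By (9), some design triple has gap $J\ge c\,\varepsilon/\log(1/\varepsilon)$. A posterior draw can lie in $\mathbb C$ only if its gap on this triple is nonpositive. Averaged over the data, a posterior draw has law $N(\boldsymbol g,2\Gamma/n)$. Its gap is therefore normal, with mean $J$ and variance at most $8\sigma^2/n$. Hence $E\,p_n\le\exp\{-nJ^2/(16\sigma^2)\}$.

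For the second part, Theorem 10 gives a passing $g\in\mathcal G_s$ with $D(g)>\varepsilon$. The vector of values of $|x|^2$ is interior to $\mathbb C$, because it satisfies (1) strictly for $j\ne i$. Replace $g$ by a convex combination of $g$ and $c|x|^2$ with small positive weight on the latter. This keeps $g\in\mathcal G_s$ and $D(g)>\varepsilon$, and it puts $\boldsymbol g$ in the interior of $\mathbb C$. The strong law of large numbers now gives $p_n\to1$. □

### 7.2 Choosing Points Sequentially

Jian, Henderson, and Hunter (2014) suggest enlarging the design as data arrive. With exact function values, standard arguments give the cost of doing so. Call a deterministic sequential rule $\varepsilon$-reliable if every $g\in\mathcal G_s$ that passes on the points chosen for it has $D(g)\le\varepsilon$.

**Proposition 13** Fix $d\ge1$ and $s>2$. With exact values and $\varepsilon$ small, the least worst-case number of points used by an $\varepsilon$-reliable sequential rule has order $\varepsilon^{-d/s}$.

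*Proof.* Piecewise polynomial interpolation on $C\varepsilon^{-d/s}$ points gives a function $\tilde g$ within $\varepsilon/(8d)$ of $g$ on $Q$ (see Novak 1988). Add to the design a triple in $Q$ whose gap for $\tilde g$ is within $\varepsilon/(2d)$ of the supremum. Its gap for $g$ is at least $G(g)-\varepsilon/d$. If $D(g)>\varepsilon$, this is positive by Lemma 1, so $g$ does not pass.

Conversely, suppose that a rule uses at most $r$ points when $g=0$. These points miss a ball in $Q$ of radius $cr^{-1/d}$. A smooth bump in $\mathcal G_s$ of height $cr^{-s/d}$ on this ball produces the same data. It passes, and it has $D(g)\ge cr^{-s/d}$. □

For $d\ge2$ we have $d/s<\gamma$. Theorem 10 therefore shows that three adaptively chosen points save a power of $\varepsilon$ over every fixed design.

## 8 DISCUSSION

The two terms of $\gamma$ correspond to different obstructions. When $(\bar s-2)(d-1)<4$, the hardest nonconvexity is small and points in a hidden direction, and most of the design lies at the finest levels. When $(\bar s-2)(d-1)>4$, it is a long thin tube, and most of the design lies at the coarsest levels. At the transition all levels cost the same. We have not closed the logarithmic gap in that case, which includes smooth functions of three variables.

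Our lower bounds are the price of never rejecting a convex function, however rough. If the convex functions were also known to lie in $\mathcal G_s$, one could estimate $D(g)$ from the interpolant in Proposition 13, using order $\varepsilon^{-d/s}$ fixed points.

Three other questions remain. First, our design extends beyond the cube on which convexity is assessed, and we do not treat designs confined to that cube. Second, the constants depend on $d$, so the results concern small $\varepsilon$ in fixed dimension. Third, the lower bounds apply to every realization of a Latin hypercube design, but we have not determined the exponent that such designs achieve.

## REFERENCES

Abrevaya, J., and W. Jiang. 2005. "A Nonparametric Approach to Measuring and Testing Curvature". *Journal of Business & Economic Statistics* 23:1–19.

Baraud, Y., S. Huet, and B. Laurent. 2005. "Testing Convex Hypotheses on the Mean of a Gaussian Vector. Application to Testing Qualitative Hypotheses on a Regression Function". *The Annals of Statistics* 33:214–257.

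Belovs, A., E. Blais, and A. Bommireddi. 2020. "Testing Convexity of Functions over Finite Domains". In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1908.02525.

Bonito, A., A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and J. W. Siegel. 2026. "Sampling and Reconstruction of Convex Functions". arXiv:2606.04190.

Carlier, G., T. Lachand-Robert, and B. Maury. 2001. "A Numerical Approach to Variational Problems Subject to Convexity Constraint". *Numerische Mathematik* 88:299–318.

Hyers, D. H., and S. M. Ulam. 1952. "Approximately Convex Functions". *Proceedings of the American Mathematical Society* 3:821–828.

Jian, N., and S. G. Henderson. 2020. "Estimating the Probability that a Function Observed with Noise Is Convex". *INFORMS Journal on Computing* 32. arXiv:1703.04185.

Jian, N., S. G. Henderson, and S. R. Hunter. 2014. "Sequential Detection of Convexity from Noisy Function Evaluations". In *Proceedings of the 2014 Winter Simulation Conference*.

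Juditsky, A., and A. Nemirovski. 2002. "On Nonparametric Tests of Positivity/Monotonicity/Convexity". *The Annals of Statistics* 30:498–527.

Katz, N. H., and T. Tao. 1999. "Bounds on Arithmetic Projections, and Applications to the Kakeya Conjecture". *Mathematical Research Letters* 6:625–630.

Mérigot, Q., and É. Oudet. 2014. "Handling Convexity-Like Constraints in Variational Problems". *SIAM Journal on Numerical Analysis* 52. arXiv:1403.2340.

Mirebeau, J.-M. 2016. "Adaptive, Anisotropic and Hierarchical Cones of Discrete Convex Functions". *Numerische Mathematik* 132. arXiv:1402.1561.

Novak, E. 1988. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349. Springer.

Oberman, A. M. 2013. "A Numerical Method for Variational Problems with Convexity Constraints". *SIAM Journal on Scientific Computing* 35. arXiv:1107.5290.

Tao, T. 2025. "Sum-Difference Exponents for Boundedly Many Slopes, and Rational Complexity". arXiv:2511.15135.

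Wolff, T. 1999. "Recent Work Connected with the Kakeya Problem". In *Prospects in Mathematics*, 129–162. American Mathematical Society.
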